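\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cgd}{C^{\mathrm{gd}}}
\newcommand{\Cprox}{C^{\mathrm{prox}}}
\newcommand{\Ciwa}{C^{\mathrm{iwa}}}
\DeclareMathOperator{\Regret}{Regret}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Importance Weight Aware Updates are Nearly Implicit\\ on Every Convex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

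\begin{document}
\maketitle

\begin{abstract}
Implicit updates make online gradient descent robust to its learning rate, but they often lack a closed form. Importance Weight Aware (IWA) updates, which follow the gradient flow of each loss, are a practical substitute. Chen and Orabona showed that their regret bound is at least as good as that of gradient updates, for linear predictors and under a sign condition on the third derivative of the loss. That result does not say how large the gain is, or how close IWA updates come to implicit ones.
We answer both questions for every convex loss, with no smoothness assumption and for any learning rate. If the implicit update removes a fraction $\rho$ of a round's term in the regret bound of gradient descent, the IWA update removes at least a fraction $\rho^{3/2}$. Moreover, the term of the IWA update is at most $1.1776\ldots$ times that of the implicit update, and at most $1.1588\ldots$ times for linear predictors. The exponent and both constants are optimal.
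\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the updates used in Online Convex Optimization (OCO)~\citep{Zinkevich03,Orabona19}. In each round $t=1,\dots,T$ of this game, a learner commits to a point $\bx_t$ of a closed convex set $V\subseteq\R^d$, and only afterwards sees a convex loss $\ell_t$. Its performance against a comparator $\bu\in V$ is measured by the \emph{regret}
\[
\Regret_T(\bu)\triangleq\sum_{t=1}^T\bigl(\ell_t(\bx_t)-\ell_t(\bu)\bigr)~.
\]

Online Gradient Descent (OGD) moves by $-\eta\bg_t$, where $\bg_t$ is a subgradient of $\ell_t$ at $\bx_t$, and each round adds $\frac{\eta}{2}\|\bg_t\|_2^2$ to its regret bound. This term is quadratic in the scale of the loss, so one example with a large importance weight can dominate the bound. The implicit, or proximal, update moves instead to the minimizer of $\ell_t(\bx)+\frac{1}{2\eta}\|\bx-\bx_t\|_2^2$. Its term in the bound can be much smaller, but already for the logistic loss it requires a numerical solver.

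The Importance Weight Aware (IWA) updates of \citet{KarampatziakisL11} are a third option: run the gradient flow of $\ell_t$ for time $\eta$. They have explicit formulas for many losses over linear predictors, and in experiments they behave much like implicit updates.

\citet{ChenO23b} gave an explanation of this behavior. They consider a dual function $H_t$ that governs the regret bound and is minimized by the implicit update. Their main theorem states that the IWA direction $\bz_t$ satisfies $H_t(\bz_t)\le H_t(\bg_t)$ when $V=\R^d$, $\ell_t(\bx)=\hat\ell_t(\langle\bq_t,\bx\rangle)$, and $\hat\ell_t'$ and $\hat\ell_t'''$ keep a common sign along the flow. This hypothesis excludes nonsmooth losses, and it fails for the logistic loss on every misclassified example (see Section~\ref{sec:examples}). Also, the conclusion is trivially satisfied by OGD itself, so it cannot tell us whether IWA updates are close to implicit ones.

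\paragraph{Contributions}
We remove the hypothesis and make the conclusion quantitative and sharp. Write $\Cgd_t$, $\Ciwa_t$, and $\Cprox_t$ for the terms that the three updates, applied at the same point, add to the regret bound. For \emph{every} convex loss we prove (Theorem~\ref{thm:main})
\[
1-\frac{\Ciwa_t}{\Cgd_t}\ge\left(1-\frac{\Cprox_t}{\Cgd_t}\right)^{3/2}
\qquad\text{and}\qquad
\Cprox_t\le\Ciwa_t\le\kappa\,\Cprox_t,\quad \kappa=1.1776\ldots
\]
For linear predictors, $\kappa$ improves to $\kappa_1=1.1588\ldots$ In particular, IWA strictly improves on OGD whenever any update does. In Section~\ref{sec:lower} we show that $3/2$, $\kappa$, and $\kappa_1$ are optimal, and that $\kappa$ and $\kappa_1$ cannot be reduced even in a bound on the true regret. In Section~\ref{sec:general} we turn to arbitrary regularizers. There, $H_t(\bz_t)\le H_t(\bg_t)$ still holds for all differentiable convex losses over linear predictors, while it can fail for general convex losses.

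\paragraph{Related Work}
The closest work is \citet{ChenO23b}, and we know of no stronger guarantee for IWA updates. We take from it the view of IWA as an instance of generalized implicit Follow-the-Regularized-Leader (FTRL)~\citep{ChenO23a}, and the idea of averaging the conjugate of the loss along the flow. That proof then compares $H_t$ at each gradient on the path with $H_t(\bg_t)$, which is where the third derivative enters. We integrate first and compare afterwards. Earlier, \citet{KarampatziakisL11} bounded the regret for the squared loss with unit-norm features. Implicit updates were analyzed by \citet{KulisB10} and \citet{CampolongoO20}, and the term $\Cprox_t$ appears in the bounds of the latter and of \citet{ChenO23a}.

Gradient flow and $\ell_2$ regularization have also been compared in the literature on early stopping. \citet{AliKT19} show that their statistical risks in least squares have ratio at most $1.69$. For smooth convex functions, \citet{WuBTY25} bound the angle and the ratio of norms between the gradient descent path and the regularization path. These results concern quantities other than the ones that control regret. Our starting point, Lemma~\ref{lemma:evi}, is an integrated form of the classical evolution variational inequality~\citep{Brezis73,AmbrosioGS08}, whose discrete versions are used by \citet{WuBTY25} and \citet{PaikZTT25}. We claim no novelty for that lemma.

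\section{Definitions and Tools}
\label{sec:def}

We use standard facts of convex analysis~\citep{Rockafellar70}. A \emph{loss} is a proper, closed, convex function $\ell:\R^d\to(-\infty,+\infty]$. It is a loss \emph{over linear predictors} if $\ell(\bx)=\hat\ell(\langle\bq,\bx\rangle)$ for some $\bq\in\R^d$ and some convex $\hat\ell$. Importance weights are absorbed in the loss. We write $\partial f$ for the subdifferential of $f$, $i_V$ for the function equal to $0$ on $V$ and $+\infty$ elsewhere, and $(a)_+=\max(a,0)$. The Fenchel conjugate is $f^\star(\btheta)=\sup_{\bx}\,\langle\btheta,\bx\rangle-f(\bx)$. The Fenchel--Young inequality $f(\bx)+f^\star(\btheta)\ge\langle\btheta,\bx\rangle$ is an equality exactly when $\btheta\in\partial f(\bx)$.

Gradient flows of convex functions require no smoothness.

\begin{theorem}[{\citealp[Theorems~3.1 and~3.2]{Brezis73}}]
\label{thm:flow}
Let $\ell$ be a loss, $\eta>0$, and $\partial\ell(\bx)\neq\emptyset$. There is a unique absolutely continuous curve $\bx(\cdot):[0,1]\to\R^d$ with $\bx(0)=\bx$ and $\bx'(h)\in-\eta\,\partial\ell(\bx(h))$ for almost every $h$. For every $h$ the set $\partial\ell(\bx(h))$ is non-empty. If $\bg(h)$ is its element of least Euclidean norm, then $\bx'(h)=-\eta\bg(h)$ almost everywhere, $\|\bg(h)\|_2$ is non-increasing, and
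\[
\ell(\bx)-\ell(\bx(h))=\eta\int_0^h\|\bg(s)\|_2^2\dd s~.
\]
\end{theorem}

\subsection{Generalized Implicit FTRL}

We recall the framework of \citet{ChenO23a}. Let $\psi_1\le\psi_2\le\dots$ be proper, closed, convex regularizers whose conjugates are finite and differentiable on $\R^d$. Starting from $\btheta_1=\bzero$, the algorithm predicts $\bx_t=\nabla\psi_t^\star(\btheta_t)$, receives $\ell_t$, picks a surrogate gradient $\bz_t$, and sets $\btheta_{t+1}=\btheta_t-\bz_t$. Throughout, we assume $\partial\ell_t(\bx_t)\ne\emptyset$, and $\bg_t$ is an arbitrary element of this set. Define
\[
H_t(\bz)\triangleq\psi_t^\star(\btheta_t-\bz)+\ell_t^\star(\bz),
\qquad
C_t(\bz)\triangleq H_t(\bz)+\ell_t(\bx_t)-\psi_t^\star(\btheta_t)~.
\]
For a constant regularizer, $H_t$ is the function used by \citet{ChenO23b}. In general it is the one called $H_t'$ by \citet{ChenO23a}. We call $C_t(\bz)$ the \emph{cost} of $\bz$, because of the following bound, whose short proof we include.

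\begin{theorem}[\citealp{ChenO23a}]
\label{thm:ftrl}
For any $\bz_1,\dots,\bz_T$ and any $\bu$,
\[
\Regret_T(\bu)\le\psi_T(\bu)-\min\psi_1+\sum_{t=1}^TC_t(\bz_t)~.
\]
\end{theorem}
\begin{proof}
By Fenchel--Young, $-\ell_t(\bu)\le\ell_t^\star(\bz_t)-\langle\bz_t,\bu\rangle$ and $-\sum_t\langle\bz_t,\bu\rangle\le\psi_T(\bu)+\psi_T^\star(\btheta_{T+1})$. Since $\psi_{t+1}^\star\le\psi_t^\star$, we have $\psi_T^\star(\btheta_{T+1})\le\psi_1^\star(\bzero)+\sum_t[\psi_t^\star(\btheta_{t+1})-\psi_t^\star(\btheta_t)]$. Add these inequalities and use $\psi_1^\star(\bzero)=-\min\psi_1$.
\end{proof}

Until Section~\ref{sec:general}, we take $\psi_t(\bx)=\frac{1}{2\eta_t}\|\bx\|_2^2$ with $\eta_1\ge\eta_2\ge\dots>0$. Then $\bx_t=\eta_t\btheta_t$ and
\begin{equation}
\label{eq:cost}
C_t(\bz)=\ell_t(\bx_t)+\ell_t^\star(\bz)-\langle\bz,\bx_t\rangle+\frac{\eta_t}{2}\|\bz\|_2^2~.
\end{equation}
The cost of the gradient update and the least possible cost are
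\begin{equation}
\label{eq:prox}
\Cgd_t\triangleq C_t(\bg_t)=\frac{\eta_t}{2}\|\bg_t\|_2^2,
\qquad
\Cprox_t\triangleq\min_{\bz}C_t(\bz)=\max_{\by}\ \ell_t(\bx_t)-\ell_t(\by)-\frac{\|\by-\bx_t\|_2^2}{2\eta_t}~.
\end{equation}
To see the last equality, insert $\ell_t^\star(\bz)\ge\langle\bz,\by\rangle-\ell_t(\by)$ in \eqref{eq:cost} and minimize the resulting quadratic in $\bz$. Both steps are tight when $\by$ is the maximizer in \eqref{eq:prox}, called the proximal point, and $\bz=(\bx_t-\by)/\eta_t\in\partial\ell_t(\by)$. So, $\Cprox_t\ge0$ is the cost of the implicit update. We denote its relative gain by
\[
\rho_t\triangleq1-\Cprox_t/\Cgd_t\in[0,1],\qquad\text{with $\rho_t\triangleq0$ if $\bg_t=\bzero$}~.
\]

\section{Importance Weight Aware Updates}
\label{sec:iwa}

Let $\bx_t(h)$ and $\bg_t(h)$ be given by Theorem~\ref{thm:flow} for the loss $\ell_t$, the point $\bx_t$, and the rate $\eta_t$. The IWA update and its cost are
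\[
\bz_t\triangleq\int_0^1\bg_t(h)\dd h=\frac{\bx_t-\bx_t(1)}{\eta_t},
\qquad
\Ciwa_t\triangleq C_t(\bz_t)~.
\]
Thus $\bx_{t+1}=\frac{\eta_{t+1}}{\eta_t}\bx_t(1)$. For linear predictors and a constant learning rate, this is the update of \citet{KarampatziakisL11} in the form given by \citet{ChenO23b}. A feasible set $V\ni\bzero$ is handled by adding $i_V$ to each loss, which keeps all iterates in $V$.

Our main result involves two constants. The first, $\kappa=1.1776\ldots$, is the solution in $(1,2)$ of
\begin{equation}
\label{eq:kappa}
\ln\frac{\kappa}{2(\kappa-1)}=\frac{2}{\kappa}-\frac12~.
\end{equation}
It exists and is unique, because on $(1,2)$ the difference of the two sides has derivative $\frac{\kappa-2}{\kappa^2(\kappa-1)}<0$ and goes from $+\infty$ to $-\frac12$. The second is
\[
\kappa_1\triangleq1+\frac{\omega-1}{\omega^2}=1.1588\ldots,
\]
where $\omega=2\cos\frac{2\pi}{7}=1.2469\ldots$ is the only positive root of $w^3+w^2-2w-1$.

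\begin{theorem}
\label{thm:main}
For every loss $\ell_t$, every $\eta_t>0$, and every $\bg_t\in\partial\ell_t(\bx_t)$, the IWA update satisfies:
\begin{enumerate}[(a)]
\item $H_t(\bg_t)-H_t(\bz_t)=\Cgd_t-\Ciwa_t\ge\rho_t^{3/2}\,\Cgd_t$.
\item $\Ciwa_t\le\kappa\,\Cprox_t$.
\item $\Ciwa_t\le\kappa_1\Cprox_t$, if $\ell_t$ is a loss over linear predictors.
\end{enumerate}
\end{theorem}

By (a), $H_t(\bz_t)<H_t(\bg_t)$ unless $\bg_t$ already minimizes $H_t$. The exceptional case is easy to describe. The objective on the right of \eqref{eq:prox} is at most $\langle\bg_t,\bx_t-\by\rangle-\frac{1}{2\eta_t}\|\by-\bx_t\|_2^2$, which reaches its maximum $\Cgd_t$ only at $\by=\bx_t-\eta_t\bg_t$. Hence $\rho_t=0$ if and only if $\ell_t(\bx_t-\eta_t\bg_t)=\ell_t(\bx_t)-\eta_t\|\bg_t\|_2^2$, that is, the loss equals its linearization along the whole gradient step.

Theorems~\ref{thm:ftrl} and~\ref{thm:main} give the following regret bound.

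\begin{corollary}
\label{cor:regret}
For any sequence of losses and any $\bu$, IWA updates guarantee
\[
\Regret_T(\bu)\le\frac{\|\bu\|_2^2}{2\eta_T}+\sum_{t=1}^T\min\left\{\bigl(1-\rho_t^{3/2}\bigr)\frac{\eta_t}{2}\|\bg_t\|_2^2,\ \kappa\,\Cprox_t\right\}~.
\]
For losses over linear predictors, $\kappa$ can be replaced by $\kappa_1$.
\end{corollary}

As in \citet{ChenO23b}, all costs are evaluated at the points that the IWA algorithm visits. We are comparing regret bounds, and we make no claim that separate runs of the three algorithms have ordered regrets on each sequence.

The proof of Theorem~\ref{thm:main} uses three lemmas. The first bounds the cost by the average decrease of the loss along the flow. We state it for a general regularizer, to reuse it in Section~\ref{sec:general}. From now on we drop the index $t$ when considering a single round.

\begin{lemma}
\label{lemma:evi}
Let $\btheta(\cdot)$ be absolutely continuous on $[0,1]$, with
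\begin{equation}
\label{eq:dualflow}
\btheta(0)=\btheta,\qquad \bx(h)=\nabla\psi^\star(\btheta(h)),\qquad -\btheta'(h)=\bg(h)\in\partial\ell(\bx(h))\ \text{ for almost every $h$}~.
\end{equation}
If $\ell(\bx(\cdot))$ is continuous, then $\bz=\int_0^1\bg(h)\dd h$ satisfies
$C(\bz)\le\int_0^1[\ell(\bx)-\ell(\bx(h))]\dd h$.
\end{lemma}
\begin{proof}
For any $\bu$ with $\ell(\bu)<\infty$ and almost every $h$, the subgradient inequality gives
\[
\langle\bg(h),\bu\rangle-\ell(\bu)\le\langle\bg(h),\bx(h)\rangle-\ell(\bx(h))=-\frac{\mathrm{d}}{\mathrm{d}h}\psi^\star(\btheta(h))-\ell(\bx(h))~.
\]
Integrating and taking the supremum over $\bu$, we get $\ell^\star(\bz)\le\psi^\star(\btheta)-\psi^\star(\btheta-\bz)-\int_0^1\ell(\bx(h))\dd h$, which is the claim.
\end{proof}

The second lemma is an integral inequality that we will apply to the speed of the flow.

\begin{lemma}
\label{lemma:speed}
Let $v:[0,1]\to[0,\infty)$ be non-increasing, $r(h)=\int_0^hv(s)\dd s$, and $\Delta(h)=\int_0^hv(s)^2\dd s$. Then
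\[
\int_0^1\Delta(h)\dd h\le\kappa\max_{h\in[0,1]}\left(\Delta(h)-\frac{r(h)^2}{2}\right)~.
\]
\end{lemma}
\begin{proof}
We first claim that, for all $a,p\ge0$ and $h\in[0,1]$,
\begin{equation}
\label{eq:pointwise}
(1-h)a^2-\kappa\,a(a-p)_+\le p^2m(h),
\qquad
m(h)\triangleq
\begin{cases}
\dfrac{\kappa^2}{4(\kappa-1+h)}, & h\le1-\frac{\kappa}{2},\\[2mm]
1-h, & h>1-\frac{\kappa}{2},
\end{cases}
\end{equation}
with equality at $a=p\max\{1,\frac{\kappa}{2(\kappa-1+h)}\}$. Indeed, the left side is non-decreasing in $a$ on $[0,p]$. For $a\ge p$ it is the concave parabola $\kappa pa-(\kappa-1+h)a^2$, with vertex at $a=p\frac{\kappa}{2(\kappa-1+h)}$, and this last fraction is at least $1$ exactly when $h\le1-\frac\kappa2$. Also, by \eqref{eq:kappa},
\begin{equation}
\label{eq:intm}
\int_0^1m(h)\dd h=\frac{\kappa^2}{4}\ln\frac{\kappa}{2(\kappa-1)}+\frac{\kappa^2}{8}=\frac{\kappa}{2}~.
\end{equation}

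Now let $\tau=\inf\{h\in[0,1]:v(h)\le r(h)\}$, where the set contains $1$, and let $p=r(\tau)$. As $v$ is non-increasing and $r$ is continuous, $v\ge p$ on $[0,\tau)$ and $v\le p$ on $(\tau,1]$. Hence $\int_0^1v(v-p)_+\dd h=\Delta(\tau)-p^2$. Integrating \eqref{eq:pointwise} with $a=v(h)$, we obtain
\[
\int_0^1\Delta(h)\dd h=\int_0^1(1-h)v(h)^2\dd h\le\kappa\bigl(\Delta(\tau)-p^2\bigr)+\frac{\kappa p^2}{2}=\kappa\left(\Delta(\tau)-\frac{r(\tau)^2}{2}\right)~.\qedhere
\]
\end{proof}

The third lemma is the source of the constant $\kappa_1$.

\begin{lemma}
\label{lemma:scalar}
Let $\gamma=\kappa_1-1$. For all $\tau>0$ and $\xi,\beta\ge0$,
\[
(1-\tau)\beta\xi-\frac{\xi^2}{2}\le\gamma\left(\frac{\xi^2}{\tau}+\beta\xi+\frac{\beta^2}{2}\right)~.
\]
\end{lemma}
\begin{proof}
The claim is clear if $\beta\xi=0$. Otherwise, by homogeneity, take $\beta=1$, and write $\xi=\gamma w^2$ with $w>0$. By the AM--GM inequality, $\gamma\xi^2/\tau+\tau\xi\ge2\gamma^2w^3$. So, the right side minus the left side is at least
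\[
2\gamma^2w^3+\gamma^2w^2+\frac{\gamma}{2}-\gamma w^2+\frac{\gamma^2w^4}{2}
=\frac{\gamma}{2}\Bigl[\gamma(w^4+4w^3+2w^2)-(2w^2-1)\Bigr]~.
\]
It remains to show that $f(w)=\frac{2w^2-1}{w^4+4w^3+2w^2}\le\gamma$. We have
\[
f'(w)=-\frac{4w(w+1)(w^3+w^2-2w-1)}{(w^4+4w^3+2w^2)^2},
\]
so $f$ is maximized on $(0,\infty)$ at $\omega$. At a stationary point a quotient equals the quotient of the derivatives, hence $f(\omega)=1/(\omega^2+3\omega+1)$. The cubic equation for $\omega$ can be written as $(\omega-1)(\omega^2+3\omega+1)=\omega^2$, so $f(\omega)=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace $\ell_t$ by $\ell(\by)=\ell_t(\bx_t+\sqrt{\eta_t}\,\by)-\ell_t(\bx_t)$, and multiply all dual vectors by $\sqrt{\eta_t}$. This turns the flow of $\ell_t$ with rate $\eta_t$ into the flow of $\ell$ with rate $1$, and it preserves \eqref{eq:cost}. So, we may assume
\begin{equation}
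\label{eq:normal}
\eta=1,\qquad\bx=\bzero,\qquad\ell(\bzero)=0,\qquad C(\bz)=\ell^\star(\bz)+\tfrac12\|\bz\|_2^2~.
\end{equation}
Let $v(h)=\|\bg(h)\|_2$, and define $r$ and $\Delta$ as in Lemma~\ref{lemma:speed}. By Theorem~\ref{thm:flow}, $v$ is non-increasing, $v\le\|\bg\|_2$, $\|\bx(h)\|_2\le r(h)$, and $\ell(\bx(h))=-\Delta(h)$. Lemma~\ref{lemma:evi} and the choice $\by=\bx(h)$ in \eqref{eq:prox} give
\begin{equation}
\label{eq:two}
\Ciwa\le\int_0^1\Delta(h)\dd h,
\qquad
\Cprox\ge\Delta(h)-\frac{r(h)^2}{2}\quad\text{for all }h\in[0,1]~.
\end{equation}

\textbf{Part (a).}
Let $G=\|\bg\|_2$, so that $\Cgd=G^2/2$ and $\Cprox=(1-\rho)G^2/2$. By Cauchy--Schwarz, $r(h)^2\le h\Delta(h)$. Together with \eqref{eq:two} and $v\le G$, this yields
\[
\Delta(h)\le G^2\min\left\{h,\ \frac{1-\rho}{2-h}\right\}~.
\]
Put $k=\sqrt\rho$ and substitute $\sigma=1-h$. Then
\[
\Cgd-\Ciwa\ge\int_0^1\bigl(G^2h-\Delta(h)\bigr)\dd h
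\ge G^2\int_0^k\frac{k^2-\sigma^2}{1+\sigma}\dd\sigma
\ge G^2\int_0^kk(k-\sigma)\dd\sigma=\rho^{3/2}\,\Cgd,
\]
where the last inequality uses $k+\sigma\ge k(1+\sigma)$.

\textbf{Part (b).}
Apply Lemma~\ref{lemma:speed} to \eqref{eq:two}.

\textbf{Part (c).}
Here Lemma~\ref{lemma:evi} is not accurate enough, and we compute the cost exactly. After a rotation, $\ell$ depends only on the first coordinate. Its subgradients, the flow, and the proximal point lie on the first axis, so we may take $d=1$. The loss strictly decreases along the flow on the initial interval where $v>0$, and the flow is constant afterwards. Hence $x(\cdot)$ is monotone. After a reflection, $x(h)=r(h)$, $g(h)=-v(h)$ almost everywhere, and $z=-R$ with $R\triangleq r(1)$.

Since $R$ is the mean of the non-increasing function $v$, there is $\tau\in(0,1)$ with $v\ge R$ on $(0,\tau)$ and $v\le R$ on $(\tau,1)$. Let $a=r(\tau)$. The graph of $\partial\ell$ is closed, so both one-sided limits of $-v$ at $\tau$ belong to the interval $\partial\ell(a)$. Therefore $-R\in\partial\ell(a)$, and
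\begin{equation}
\label{eq:exact}
\Ciwa=\Delta(\tau)-Ra+\frac{R^2}{2}~.
\end{equation}

Let $b=\frac{R-a}{1-\tau}\in[0,R]$ be the mean speed after time $\tau$. By Cauchy--Schwarz,
\[
\Delta(\tau)\ge\frac{a^2}{\tau},\qquad\Delta(1)-\Delta(\tau)\ge b(R-a)~.
\]
The second inequality and the concavity of $-\ell$ give $-\ell(y)\ge\Delta(\tau)+b(y-a)$ for $y\in[a,R]$. Use in \eqref{eq:prox} the point $y=\beta\triangleq\max\{a,b\}\in[a,R]$. Since $b(\beta-a)=\beta(\beta-a)$, we get
\begin{equation}
\label{eq:proxlow}
\Cprox\ge\Delta(\tau)-a\beta+\frac{\beta^2}{2}~.
\end{equation}
Set $\xi=a-\tau\beta$, so that $\beta-a=(1-\tau)\beta-\xi$. From \eqref{eq:exact}, \eqref{eq:proxlow}, and $0\le R-a\le(1-\tau)\beta$, we have
\[
\Ciwa-\Cprox\le\frac{(R-a)^2-(\beta-a)^2}{2}\le(1-\tau)\beta\xi-\frac{\xi^2}{2}~.
\]
If $\xi\le0$, this is non-positive and we are done. If $\xi>0$, note that \eqref{eq:proxlow} also gives
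\[
\Cprox\ge\frac{a^2}{\tau}-a\beta+\frac{\beta^2}{2}=\frac{\xi^2}{\tau}+\beta\xi+\frac{\beta^2}{2}~.
\]
By Lemma~\ref{lemma:scalar}, $\Ciwa-\Cprox\le(\kappa_1-1)\Cprox$.
\end{proof}

\subsection{Examples of Losses}
\label{sec:examples}

\textbf{Logistic loss.} As a function of the margin $p$, the loss is $\hat\ell(p)=\ln(1+e^{-p})$, and
\[
\hat\ell'(p)=-\frac{1}{1+e^p},\qquad\hat\ell'''(p)=\frac{e^p(1-e^p)}{(1+e^p)^3}~.
\]
The signs are opposite when $p<0$. \citet{ChenO23b} list this loss among their examples, but the third derivative stated there is incorrect, and their hypothesis fails on misclassified examples. Theorem~\ref{thm:main} confirms their conclusion for all margins. It also shows that solving the implicit equation instead can reduce the cost by at most a factor $\kappa_1$, whatever the importance weight.

\textbf{Squared loss.} Let $\hat\ell(p)=\frac{w}{2}(p-y)^2$ and $k=\eta w\|\bq\|_2^2>0$. From \eqref{eq:cost}, $C(\alpha\bg)=\bigl(\alpha^2+(1-\alpha)^2/k\bigr)\Cgd$. The implicit update has $\alpha=\frac{1}{1+k}$, so $\Cprox=\frac{\Cgd}{1+k}$. The previous guarantee $\Ciwa\le\Cgd$ thus becomes $\Ciwa\le\frac{\kappa_1}{1+k}\Cgd$ by part (c), an unbounded improvement as the weight $w$ grows.

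\textbf{Nonsmooth and multivariate losses.} All three parts of Theorem~\ref{thm:main} apply to the hinge, quantile, and Huber losses, and to their non-negative combinations on a common feature vector. Parts (a) and (b) also apply to the multiclass logistic loss, to mini-batch losses, and to losses that include an $\ell_1$ penalty or a constraint, although the flow may then have no closed form.

\section{Optimality of the Bounds}
\label{sec:lower}

No part of Theorem~\ref{thm:main} can be improved. All examples below are real-valued Lipschitz losses in the normalization \eqref{eq:normal}.

\begin{theorem}
\label{thm:lower}
\begin{enumerate}[(a)]
\item For each $\rho\in(0,1)$ there is a loss on $\R$ with relative gain $\rho$ and $\Cgd-\Ciwa=(2-\sqrt\rho)\,\rho^{3/2}\,\Cgd$.
\item For each $\kappa'<\kappa$ there is a loss on $\R^2$ with $\Ciwa>\kappa'\Cprox$.
\item There is a loss on $\R$ with $\Ciwa=\kappa_1\Cprox>0$.
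\end{enumerate}
\end{theorem}

Letting $\rho\to0$ in (a) shows that no exponent below $3/2$ is possible in Theorem~\ref{thm:main}(a), with any positive constant in front. Letting $\rho\to1$ shows that the constant $1$ cannot be increased.

\begin{proof}
\textbf{Part (a).}
Let $\sigma=\sqrt\rho$, $a=1-\sigma$, and $\ell(y)=\max\{-y,\,-a-a(y-a)\}$. Then $\Cgd=\frac12$ and $\partial\ell(a)=[-1,-a]$. The proximal point is $a$, so $\Cprox=a-\frac{a^2}{2}=\frac{1-\rho}{2}$. The flow reaches $a$ at time $a$ and ends at $R=a+a\sigma=1-\sigma^2$. Since $-R\in\partial\ell(a)$,
\[
\Ciwa=a(1-R)+\frac{R^2}{2}=\frac{1-(2-\sigma)\sigma^3}{2}~.
\]

\textbf{Part (b).}
We use a speed for which \eqref{eq:pointwise} is tight, and a second coordinate that makes Lemma~\ref{lemma:evi} tight while barely changing the flow. Let
\[
v(h)=\max\left\{1,\ \frac{\kappa}{2(\kappa-1+h)}\right\},\qquad c=\int_0^1v(h)(v(h)-1)\dd h,
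\]
and define $r$ and $\Delta$ as in Lemma~\ref{lemma:speed}. The equality case of \eqref{eq:pointwise} with $p=1$, together with \eqref{eq:intm}, gives $\int_0^1\Delta(h)\dd h=\kappa(c+\frac12)$. For $k\in[0,1]$, set
\[
b(k)=\Delta(k)-v(k)r(k)=\int_0^kv(s)\bigl(v(s)-v(k)\bigr)\dd s\in[0,c]~.
\]
Note that $b(0)=0$, $v(1)=1$, and $b(1)=c$. For $\epsilon\in[0,1]$, define
\[
\ell_\epsilon(\by)=\max_{k\in[0,1]}\ \bigl\{-v(k)y_1-b(k)(1+\epsilon y_2)\bigr\}~.
\]
These losses are convex, vanish at $\bzero$, and are $L$-Lipschitz with $L=v(0)+c$. Let $\bx_\epsilon(h)$ and $\bg_\epsilon(h)$ describe their flows from $\bzero$.

First consider $\epsilon=0$. At the point $(r(h),0)$, the $k$-th affine function has value
\[
-\Delta(h)+\int_k^hv(s)\bigl(v(s)-v(k)\bigr)\dd s\le-\Delta(h),
\]
with equality for $k=h$. So, $(-v(h),0)$ is a subgradient there. By uniqueness of the flow, $\bx_0(h)=(r(h),0)$, and $\ell_0(\bx_0(h))=-\Delta(h)$.

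All the flows stay in the ball of radius $L$, where $|\ell_\epsilon-\ell_0|\le\epsilon cL$. By the subgradient inequality, almost everywhere
\[
\frac{\mathrm{d}}{\mathrm{d}h}\,\frac12\|\bx_\epsilon-\bx_0\|_2^2
\le\ell_\epsilon(\bx_0)-\ell_\epsilon(\bx_\epsilon)+\ell_0(\bx_\epsilon)-\ell_0(\bx_0)\le2\epsilon cL~.
\]
Hence $\ell_\epsilon(\bx_\epsilon(h))\to-\Delta(h)$ uniformly as $\epsilon\to0$.

For $\epsilon>0$, let $\bu=(0,-1/\epsilon)$. The loss $\ell_\epsilon(\by)$ is a positively homogeneous function of $\by-\bu$. Thus $\ell_\epsilon(\bu)=0$, and $\langle\bg,\by-\bu\rangle=\ell_\epsilon(\by)$ whenever $\bg\in\partial\ell_\epsilon(\by)$. With $\bz=-\bx_\epsilon(1)$, we get
\[
\Ciwa\ge\langle\bz,\bu\rangle+\frac12\|\bz\|_2^2=\int_0^1\langle\bg_\epsilon(h),\bu-\bx_\epsilon(h)\rangle\dd h=-\int_0^1\ell_\epsilon(\bx_\epsilon(h))\dd h
\ \xrightarrow{\ \epsilon\to0\ }\ \kappa\left(c+\frac12\right)~.
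\]
On the other hand, $k=1$ gives $\ell_\epsilon(\by)\ge\langle\bw,\by\rangle-c$ for $\bw=-(1,\epsilon c)$. Therefore $\Cprox\le C(\bw)\le c+\frac12(1+\epsilon^2c^2)$, and a small enough $\epsilon$ proves the claim.

\textbf{Part (c).}
Let $\ell(y)=\max\{-(1+\omega)y,\ 1-\omega^2-y\}$. Its kink is at $a=\omega-1/\omega\in(0,1)$. The proximal point is $1$, so $\Cprox=\omega^2-\frac12$. The flow reaches $a$ at time $1-1/\omega$ and ends at $a+1/\omega=\omega$. Since $-\omega\in\partial\ell(a)$, we have $\Ciwa=a+\omega^2/2$. The cubic equation for $\omega$ can be written as $\omega(\omega+1)(2-\omega)=2\omega^2-1$, so
\[
\Ciwa-\Cprox=\frac{(\omega^2-1)(2-\omega)}{2\omega}=\frac{\omega-1}{\omega^2}\left(\omega^2-\frac12\right)=(\kappa_1-1)\Cprox~.\qedhere
\]
\end{proof}

One might suspect that these constants come from slack in Theorem~\ref{thm:ftrl}. The next result excludes this: no analysis can lower them in Corollary~\ref{cor:regret}, even if $\frac{\|\bu\|_2^2}{2\eta_T}$ is replaced by an arbitrary function of $\bu$.

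\begin{corollary}
\label{cor:true}
Let $\eta_t=1$ for all $t$. For every $\kappa'\in(0,\kappa)$ there are a periodic sequence of Lipschitz convex losses on $\R^2$ and a comparator $\bu$ for which IWA updates have
\[
\Regret_T(\bu)-\kappa'\sum_{t=1}^T\Cprox_t=\Omega(T)~.
\]
For every $\kappa'\in(0,\kappa_1)$, the same holds on $\R$, and hence for linear predictors.
\end{corollary}
\begin{proof}
Take from Theorem~\ref{thm:lower} a loss $\ell$ whose IWA direction $\bz$ has $C(\bz)>\kappa'\Cprox$. By \eqref{eq:normal}, there is $\bu$ with $A\triangleq\langle\bz,\bu\rangle-\ell(\bu)+\frac12\|\bz\|_2^2>\kappa'\Cprox$. A period consists of $\ell$ followed by $N$ copies of the linear loss $\by\mapsto-\langle\bz,\by\rangle/N$. The learner moves from $\bzero$ to $-\bz$, and then returns to $\bzero$ in $N$ equal steps. Its regret over the period is
\[
-\ell(\bu)+\langle\bz,\bu\rangle+\frac{N+1}{2N}\|\bz\|_2^2\ge A~.
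\]
The implicit costs over the period add up to $\Cprox+\frac{\|\bz\|_2^2}{2N}$, which is less than $A/\kappa'$ for large $N$.
\end{proof}

\section{General Regularizers}
\label{sec:general}

For a general regularizer, the natural IWA update is $\bz=\int_0^1\bg(h)\dd h$ along a solution of \eqref{eq:dualflow}. This covers, for example, exponentiated gradient updates, and feasible sets placed in the regularizer instead of the loss. The following theorem describes what remains of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:general}
Let $\ell:\R^d\to\R$ be convex, let $\psi^\star$ be finite and differentiable, $\bx=\nabla\psi^\star(\btheta)$, and $\bg\in\partial\ell(\bx)$.
\begin{enumerate}[(a)]
\item If $\ell=\hat\ell(\langle\bq,\cdot\rangle)$ with $\hat\ell:\R\to\R$ convex and differentiable, then \eqref{eq:dualflow} has a unique solution, and $H(\bz)\le H(\bg)$.
\item If $\psi$ is $\lambda$-strongly convex with respect to a norm $\|\cdot\|$ with dual norm $\|\cdot\|_\star$, then every solution of \eqref{eq:dualflow} has $C(\bz)\le\frac{\|\bg\|_\star^2}{2\lambda}$, the usual bound for linearized FTRL.
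\item For $\psi=\frac12\|\cdot\|_2^2+i_V$ with $V$ a half-space, there is an example with $d=2$ and $H(\bz)>H(\bg)$. There are also examples with $d=1$ in which $C(\bz)$ exceeds any given multiple of $\min C$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part (a).}
Write $\bg=\alpha\bq$ with $\alpha=\hat\ell'(\langle\bq,\bx\rangle)$. Reflecting $\bq$ and $\hat\ell$ if needed, assume $\alpha\ge0$. The function $\pi(s)=\langle\bq,\nabla\psi^\star(\btheta-s\bq)\rangle$ is continuous and non-increasing, and so is $F=\hat\ell'\circ\pi$. The solutions of \eqref{eq:dualflow} are the curves $\btheta(h)=\btheta-s(h)\bq$ with $s'=F(s)$ and $s(0)=0$. Since $F(s)\le\alpha$ for $s\ge0$ and $F(s)\ge\alpha$ for $s\le0$, any solution has $0\le s(h)\le\alpha h$. Existence on $[0,1]$ then follows from Peano's theorem, and uniqueness from the monotonicity of $F$. By convexity,
\[
\ell(\bx)-\ell(\bx(h))\le\alpha\bigl(\pi(0)-\pi(s(h))\bigr)\le\alpha\bigl(\pi(0)-\pi(\alpha h)\bigr)=\langle\bg,\bx-\nabla\psi^\star(\btheta-h\bg)\rangle~.
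\]
By Lemma~\ref{lemma:evi}, $C(\bz)\le\langle\bg,\bx\rangle+\psi^\star(\btheta-\bg)-\psi^\star(\btheta)=C(\bg)$.

\textbf{Part (b).}
Define $Y(h)=\|\bg\|_\star\int_0^h\|\bx-\bx(s)\|\dd s$ and $D(h)=\psi(\bx)+\psi^\star(\btheta(h))-\langle\btheta(h),\bx\rangle$. Then $D(0)=0$ and, almost everywhere,
\begin{equation}
\label{eq:dy}
D'(h)=\langle\bg(h),\bx-\bx(h)\rangle\le\ell(\bx)-\ell(\bx(h))\le\langle\bg,\bx-\bx(h)\rangle\le Y'(h)~.
\end{equation}
As $\btheta(h)\in\partial\psi(\bx(h))$, strong convexity gives $\frac\lambda2\|\bx-\bx(h)\|^2\le D(h)\le Y(h)$. So, $Y'\le\|\bg\|_\star\sqrt{2Y/\lambda}$, and for every $\epsilon>0$ the derivative of $\sqrt{Y+\epsilon}$ is at most $\|\bg\|_\star/\sqrt{2\lambda}$. Hence $Y(1)\le\frac{\|\bg\|_\star^2}{2\lambda}$. Finally, $C(\bz)\le Y(1)$ by Lemma~\ref{lemma:evi} and \eqref{eq:dy}.

\textbf{Part (c).}
Let $V=\{\by\in\R^2:y_2\ge0\}$, so that $\psi^\star(\btheta)=\frac12\theta_1^2+\frac12(\theta_2)_+^2$. Take $\btheta=(0,-1)$ and $\ell(\by)=\max\{-y_1-y_2,\ -\frac15-4y_2\}$. Then $\bx=\bzero$, $\bg=(-1,-1)$, and $H(\bg)=\frac12$. Let $\btheta(h)$ have velocity $(1,1)$ on $[0,\frac15]$, $(0,4)$ on $[\frac15,\frac25]$, and $(1,1)$ on $[\frac25,1]$. The first affine piece of $\ell$ is active at $\bx(h)$ for all $h$. On the middle interval $\bx(h)=(\frac15,0)$, where the second piece is active too. So, this curve solves \eqref{eq:dualflow}. It has $\btheta(1)=(\frac45,\frac35)$ and $\bz=\frac45(-1,-1)+\frac15(0,-4)$. This $\bz$ is a subgradient at $(\frac15,0)$, so $\ell^\star(\bz)=\frac1{25}$ and $H(\bz)=\frac12+\frac1{25}>H(\bg)$.

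For the second claim, let $V=[0,\infty)$, $\theta=-1$, and $\ell(y)=\max\{-2y,\,-y-\epsilon\}$ with $\epsilon\in(0,1)$. Then $x=0$ and $\min C\le C(-1)=\epsilon$. The curve $\theta(h)$ has speed $2$ until it reaches $\epsilon$, and speed $1$ afterwards, so $\theta(1)=\frac{1+\epsilon}{2}$. Since $\ell^\star\ge-\ell(0)=0$, we get $C(z)\ge\frac18$. Let $\epsilon\to0$.
\end{proof}

In view of (c), the way a constraint is imposed matters: the factor $\kappa$ holds when $V$ is part of the loss, and no finite factor holds in general when $V$ is part of the regularizer.

\section{Conclusion}

With the Euclidean regularizer, convexity alone makes IWA updates approximately implicit. Their cost never exceeds that of the gradient update, is strictly smaller whenever an improvement is possible, and is within $18\%$ of the optimum, or $16\%$ for linear predictors. The worst-case ratios are exactly $\kappa$ and $\kappa_1$. We leave open which other regularizers admit a finite ratio.

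\end{document}
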